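# Second-order optimal classification rules for regular parametric populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

An observation is classified into one of two populations by means of training samples of total size $n$. For smooth parametric models of fixed dimension, with rapidly decreasing densities and a nondegenerate Bayes boundary, we determine the improvements of order $n^{-2}$ that can be made on the risk of a smoothly corrected plug-in rule. The competing rules are arbitrary, and remainders are measured in the local $L^1$ norm on the parameter space. A continuous function is an attainable improvement if and only if it satisfies a Hardy inequality defined by the Bayes boundary. A second inequality does the same for the pair of error probabilities.

In regular exponential families with linear log-odds, every smooth positive prior gives a second-order admissible rule for this pair. The likelihood ratio rule is best on average over each member of a family of spheres filling the parameter space. For normal populations with a common covariance matrix, equal weights and unequal sampling fractions, we give an explicit rule which beats both the W–rule and the Z–rule at order $n^{-2}$, in every dimension and at every positive Mahalanobis distance.

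*Key words:* W–rule, Z–rule, likelihood ratio rule, second-order admissibility, Hardy inequality.

*AMS subject classifications:* 62H30, 62C15, 62F12.

## 1 Introduction

Let $x\in\mathbb R^p$ be an observation from one of two populations $\Pi_1,\Pi_2$ with densities $f_1(x;\theta),f_2(x;\theta)$. The parameter $\theta$ is unknown, and independent training samples of sizes $N_1,N_2$ are available. Put $n=N_1+N_2$. A rule $\phi$ is any measurable function of $x$ and the samples with values in $[0,1]$, read as the probability of assigning $x$ to $\Pi_1$. Let $P_i(\phi)$ be the unconditional probability of misclassifying an observation from $\Pi_i$. With positive weights $w_i$, usually costs times prior probabilities, the total risk is

$$R(\phi)=w_1P_1(\phi)+w_2P_2(\phi). \tag{1.1}$$

For $\Pi_i:N_p(\mu_i,\Sigma)$, let $\bar x_i$ be the sample means and $S$ the pooled covariance matrix. The W–rule chooses the smaller of the distances $(x-\bar x_i)'S^{-1}(x-\bar x_i)$. The Z–rule uses the sign of

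$$Z=\frac{N_1}{N_1+1}(x-\bar x_1)'S^{-1}(x-\bar x_1)-\frac{N_2}{N_2+1}(x-\bar x_2)'S^{-1}(x-\bar x_2). \tag{1.2}$$

Das Gupta [5] and Kiefer and Schwartz [9] proved exact optimum properties of likelihood ratio rules for normal populations, under criteria other than (1.1). For equal weights the total risks of the two rules first differ at order $n^{-2}$; see Memon and Okamoto [13]. Matsumoto [12] and Yamada, Sakurai and Fujikoshi [20] compared such rules in high dimension. Taniguchi [17] studied second-order optimality among plug-in rules in exponential families.

Wakaki and Aoshima [18] asked whether the Z–rule is optimal for (1.1), and how to find a rule better than both classical rules. They worked with weighted differences of the two normal distances and gave a method for improving a rule of that class. The method treats the W–rule and the Z–rule separately, and for equal weights it leaves the Z–rule unchanged. They also found the best rule of their class under minimax and Neyman–Pearson constraints. In their Remarks 1–3 they raised the corresponding problems for estimated prior probabilities and for nonnormal populations, where derivatives of the coefficient functions enter the risk and prevent pointwise minimization.

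We treat these problems for the regular models of section 2, with no restriction on the competing rules. In section 3 we show that the total risk of a smoothly corrected plug-in rule can be lowered by $\gamma(\theta)/n^2$, for continuous $\gamma$, if and only if

$$\int\gamma u^2\,d\theta\le \mathcal E(u)\qquad\text{for all smooth }u\text{ of compact support},$$

where $\mathcal E$ is an explicit quadratic form. Section 4 gives the analogous result for the pair $(P_1,P_2)$. For exponential families with linear log-odds it also identifies the admissible smooth rules and proves an optimum property of the likelihood ratio rule. In section 5 we return to normal populations. The constrained rule of [18] turns out to be second-order admissible among all rules. On the other hand, for equal weights and unequal sampling fractions the Z–rule is not optimal for (1.1), and one explicit cut-off point beats both classical rules.

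The connection between admissibility and differential inequalities comes from estimation; see Brown [3], Ghosh and Sinha [7], and especially Levit [11] and Hartigan [8]. Predictive classification rules go back to Geisser [6]. Komaki [10] showed that predictive densities improve on plug-in densities by a shift orthogonal to the model. We use these ideas. In classification, however, only the values of a correction on the Bayes boundary matter. The resulting operator is in general degenerate, so the elliptic theory does not apply, and this degeneracy is the source of the results of subsection 4.2.

All our results are asymptotic, with the dimension fixed and remainders controlled on compact parameter sets.

## 2 Class of models and rules

Let $\theta$ range over an open set $\Theta\subset\mathbb R^d$, and suppose that $N_i/n=\rho_i+O(n^{-1/2})$ with $\rho_i>0$. Smooth means $C^\infty$. The operators $\nabla$ and $\operatorname{div}$ act on $\theta$ unless they carry the subscript $x$. Repeated coordinate indices are summed, and $O(n^{-\infty})$ means $O(n^{-M})$ for every $M$.

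The weights $w_i$ may be smooth positive functions of $\theta$; this is needed in section 4. Put

$$g_i=w_if_i,\qquad G=g_1-g_2,\qquad \ell=\log(g_1/g_2),\qquad s_i=\nabla\log f_i,$$

$$I=\sum_i\rho_iE_i[s_is_i'],\qquad J_{abc}=\sum_i\rho_iE_i[\partial_a\partial_b\partial_c\log f_i],\qquad m^a=\tfrac12I^{ab}I^{ce}J_{bce},$$

where $(I^{ab})=I^{-1}$.

Fix a smooth function $\Lambda(x)\ge(1+|x|^2)^{1/2}$, each of whose derivatives is bounded by a multiple of a power of $\Lambda$. Let $\mathcal P$ be the class of smooth functions of $(x,\theta)$ such that the function and each of its derivatives is $O(\Lambda^M)$ for some $M$, locally uniformly in $\theta$. Let $\mathcal S$ be the class for which they are $O(\Lambda^{-M})$ for every $M$. A subset of either class is *bounded* if the bounds can be chosen in common. We assume the following.

**(C1)** $\log f_i\in\mathcal P$, $f_i\in\mathcal S$, and $I$ is positive definite.

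**(C2)** The Bayes boundary $B_\theta=\{x:\ell(x;\theta)=0\}$ is never empty, and $(\ell^2+|\nabla_x\ell|^2)^{-1}\in\mathcal P$.

**(C3)** There is an estimator $\hat\theta$ such that, for every $\varepsilon>0$, it solves the likelihood equation and $|\hat\theta-\theta|<\varepsilon$, with probability $1-O(n^{-\infty})$ locally uniformly in $\theta$.

Let $\sigma_\theta$ be surface measure on $B_\theta$ divided by $|\nabla_x\ell|$. Let $\nu_\theta=g_1\sigma_\theta$, with total mass $|\nu|$. For $a,b\in\mathcal P$ write

$$\langle a,b\rangle=\int ab\,d\nu_\theta,\qquad \|a\|^2=\langle a,a\rangle,\qquad \bar a=\langle a,1\rangle/|\nu|,\qquad a^\circ=a-\bar a .$$

The first three are smooth functions of $\theta$, by Lemma 11 in appendix A.

A *smooth rule with correction $h$* assigns $x$ to $\Pi_1$ when

$$\ell(x;\hat\theta)+\frac1n h_n(x;\hat\theta)>0, \tag{2.1}$$

where $(h_n)$ is bounded in $\mathcal P$ and converges pointwise to $h$. Define

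$$\begin{aligned}
v&=I^{-1}\nabla\ell,\\
h_L&=\tfrac12\{(\nabla\log g_1)'I^{-1}\nabla\log g_1-(\nabla\log g_2)'I^{-1}\nabla\log g_2\},\\
h_*&=h_L+\tfrac12\operatorname{tr}(I^{-1}\nabla^2\ell)+m'\nabla\ell,\\
h_\pi&=h_*+v'\nabla\log\pi .
\end{aligned} \tag{2.2}$$

As appendix B shows, $h_\pi$ is the correction obtained by expanding the Bayes predictive rule for a prior density $\pi$. On $B_\theta$ we have

$$\nabla G=g_1\nabla\ell,\qquad g_1h_*=\tfrac12\operatorname{tr}(I^{-1}\nabla^2G)+m'\nabla G. \tag{2.3}$$

A continuous function $\gamma$ on $\Theta$ is an *attainable gain* over $\phi$ if there is a sequence of rules $\tilde\phi$, of any form, such that

$$n^2\{R(\phi)-R(\tilde\phi)\}\ge\gamma-e_n,\qquad \int_K|e_n|\,d\theta\to0\ \text{ for every compact }K\subset\Theta. \tag{2.4}$$

The rule $\phi$ is *second-order admissible* for $R$ if no nonnegative gain other than zero is attainable.

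## 3 Improving the total risk

For a correction $h$ put $k=h-h_*$ and

$$V_h=\tfrac12\|k\|^2+\operatorname{div}\langle k,v\rangle,\qquad A=\int vv'\,d\nu_\theta .$$

The matrix $A$ may be singular, and its rank may vary with $\theta$. For $u\in C_c^\infty(\Theta)$ define

$$\mathcal E_h(u)=\frac12\int\|ku-2v'\nabla u\|^2d\theta=\int\{2(\nabla u)'A\nabla u+V_hu^2\}\,d\theta . \tag{3.1}$$

The second equality is an integration by parts. For a smooth $z>0$, direct calculation gives

$$V_{h_\pi}=2\operatorname{div}(A\nabla z)/z\qquad(\pi=z^2). \tag{3.2}$$

**Lemma 1.** *If $\phi,\tilde\phi$ are smooth rules with corrections $h,\tilde h$, then $n^2\{R(\phi)-R(\tilde\phi)\}\to V_h-V_{\tilde h}$ locally uniformly.*

**Proof.** It suffices to let $\tilde\phi$ be the plug-in rule, for which $h_n=0$. By (B.1) we may suppose that $|\hat\theta-\theta|\le n^{-2/5}$. By Lemma 11 and (A.3), the difference of the risks given $\hat\theta=t$ is

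$$-\frac1n\int G(x;\theta)h_n(x;t)\,d\sigma_t+\frac{\|h\|^2}{2n^2}+o(n^{-2}).$$

Since $G(x;t)=0$ on $B_t$, the integral equals

$$a_n(t)'(\theta-t)+\tfrac12(\theta-t)'b_n(t)(\theta-t)+O(|\theta-t|^3),$$

where $a_n=\langle h_n,\nabla\ell\rangle$ and $b_n=\langle h_n,\nabla^2G/g_1\rangle$. Denote their limits by $a,b$. Expand $a_n(t)$ about $\theta$ and use (B.2). Then $-n$ times the expectation of the integral tends to

$$a_i(\partial_jI^{ij}-m^i)+I^{ij}\partial_ja_i-\tfrac12\operatorname{tr}(I^{-1}b)=\operatorname{div}\langle h,v\rangle-\langle h,h_*\rangle,$$

by (2.3). Adding $\frac12\|h\|^2$ gives $V_h-V_0$. □

The next lemma bounds what an arbitrary rule can gain. For a smooth function $\lambda(\theta)$ write

$$R_\lambda=(1+\lambda/n)w_1P_1+w_2P_2 .$$

**Lemma 2.** *Let $\phi$ be a smooth rule with correction $h$, and let $K\subset\Theta$ be compact. There is $j_0$ with the following property. If $u=\omega^j$, where $j\ge j_0$ is an integer and $\omega$ is smooth with support in $K$, then for every smooth $\lambda$ and every sequence of rules $\tilde\phi$,*

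$$\limsup_{n\to\infty} n^2\int\{R_\lambda(\phi)-R_\lambda(\tilde\phi)\}u^2d\theta\le\frac12\int\|(k-\lambda)u-2v'\nabla u\|^2d\theta. \tag{3.3}$$

The proof is in appendix B. The restriction to powers is harmless. For any $u\in C_c^\infty(\Theta)$, odd $j$ and $\delta>0$, the function

$$u_\delta=u^j/(\delta+u^2)^{(j-1)/2} \tag{3.4}$$

is the $j$th power of a smooth function with the same support. As $\delta\to0$, $u_\delta\to u$ in the Sobolev space $H^1$. This follows from dominated convergence, since $\nabla u=0$ almost everywhere on $\{u=0\}$.

For an elliptic operator, nonnegativity of the quadratic form yields a positive supersolution. This is the Allegretto–Piepenbrink theorem; see [16]. We need a substitute without ellipticity, and obtain it by elliptic regularization in the manner of [14].

**Lemma 3.** *Let $A$ be a smooth symmetric nonnegative definite matrix function on $\Theta$, and let $V$ be continuous. Suppose that*

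$$\int\{2(\nabla u)'A\nabla u+Vu^2\}d\theta\ge0\qquad(u\in C_c^\infty(\Theta)).$$

*Then, for each compact $K$, there are smooth functions $z>0$ on $\Theta$ for which the positive part of $2\operatorname{div}(A\nabla z)/z-V$ is arbitrarily small in $L^1(K)$.*

**Proof.** Take $\chi\in C_c^\infty(\Theta)$ equal to one near $K$, and regard a large cube containing its support as a torus. Put

$$A_0=\chi^2A,\qquad V_0=\chi^2V-2\chi\operatorname{div}(A\nabla\chi).$$

These agree with $A,V$ near $K$. Applying the hypothesis to $\chi u$ shows that the form with coefficients $A_0,V_0$ is nonnegative on the torus.

Given $\varepsilon>0$, choose a smooth $V_1$ with $V_0+\varepsilon\le V_1\le V_0+2\varepsilon$. For $\delta>0$ let

$$Hy=-2\operatorname{div}(A_0\nabla y)-2\delta\operatorname{tr}\nabla^2y+V_1y,\qquad y(t)=e^{-tH}1.$$

The operator $H$ is elliptic and $H\ge\varepsilon$. Hence $y$ is smooth and $\|y(t)\|_{L^2}\le e^{-\varepsilon t}\|1\|_{L^2}$. The maximum principle gives $y(t)\ge\exp(-t\max|V_1|)$.

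Denote derivatives of $y$ by subscripts. Integration by parts gives

$$\frac12\frac d{dt}\int|\nabla y|^2=-2\int A_0^{ab}y_{ac}y_{bc}-2\delta\int|\nabla^2y|^2+\int(\partial_c\partial_cA_0^{ab})y_ay_b-\int(V_1y)_cy_c .$$

Here we used $2(\partial_cA_0^{ab})y_by_{ac}=(\partial_cA_0^{ab})(y_ay_b)_c$. The first term on the right is nonpositive. By Gronwall's inequality,

$$\delta\int_0^T\|\nabla^2y\|_{L^2}^2dt\le C_T,$$

with $C_T$ independent of $\delta$.

For $T\ge1$ let $z=\int_0^Ty(t)\,dt$. Then $z\ge c>0$, with $c$ independent of $T$ and $\delta$. Also $Hz=1-y(T)$, and $\|\delta\nabla^2z\|_{L^2}=O(\delta^{1/2})$ for fixed $T$. On $K$,

$$2\operatorname{div}(A\nabla z)/z-V\le2\varepsilon+c^{-1}\{y(T)+2\delta|\operatorname{tr}\nabla^2z|\}.$$

Choose $\varepsilon$ small, then $T$ large, then $\delta$ small, and extend $z$ periodically. □

**Theorem 4.** *Assume* (C1)–(C3). *Let $\phi$ be a smooth rule with correction $h$. A continuous function $\gamma$ is an attainable gain over $\phi$ if and only if*

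$$\int\gamma u^2d\theta\le\mathcal E_h(u)\qquad\text{for all }u\in C_c^\infty(\Theta). \tag{3.5}$$

*In that case it is attained by rules* (2.1) *with $h_n=h_{\pi_n}$, for some sequence of smooth positive functions $\pi_n$.*

**Proof.** If $\gamma$ is attainable, Lemma 2 with $\lambda=0$ gives (3.5) for the functions (3.4). Letting $\delta\to0$ gives it for $u$.

Conversely, by (3.1) and (3.5), Lemma 3 applies with $V=V_h-\gamma$. Take compact sets $K_j$ whose interiors increase to $\Theta$. By (3.2) there is a prior $\pi^{(j)}$ for which the positive part of $V_{h_{\pi^{(j)}}}-V_h+\gamma$ has norm below $1/j$ in $L^1(K_j)$. For this prior, the remainder in Lemma 1 has norm below $1/j$ in $L^1(K_j)$ once $n\ge n_j$, and we may take $n_j$ strictly increasing. Use $\pi^{(j)}$ for $n_j\le n<n_{j+1}$. □

**Remark 1.** The largest attainable constant gain is $\inf_u\mathcal E_h(u)/\int u^2d\theta$. Further, two smooth rules with corrections $h,\tilde h$ can both be matched or beaten by a single rule exactly when (3.5) holds for $\gamma=\max(0,V_h-V_{\tilde h})$.

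**Remark 2.** Let $k^\perp$ be the residual of $k$ after projection on the components of $v$ in $L^2(\nu_\theta)$. Its norm is continuous wherever the rank of $A$ is locally constant, and $\mathcal E_h(u)\ge\frac12\int\|k^\perp\|^2u^2d\theta$. So admissibility requires $k^\perp=0$ there.

Combining the plug-in and likelihood ratio statistics, as proposed in [18, Remark 2], suggests corrections $a(\theta)h_L+\beta(\theta)$. In curved models none of these need be admissible. Take constant weights, $\Pi_1:N_3(\mu(\theta),I_3)$ and $\Pi_2:N_3(0,I_3)$, with $\mu(\theta)=(\cos\theta,\sin\theta,1)'$ and $0<\theta<1$. Then $\dot\mu'x$ and $\ddot\mu'x$ are coordinates on $B_\theta$. Both $v$ and $h_L$ depend only on the first, whereas $h_*$ depends on the second. Hence $k^\perp\ne0$ for all $a,\beta$.

**Remark 3.** The proofs of Theorem 4, and of Theorem 6 below, use the sampling scheme only through appendix B. They therefore apply when the training sample consists of $n$ independent labelled observations whose class probabilities are part of $\theta$. In that case $I$ and $J$ are computed from the joint density of label and observation. This is the setting of [18, Remark 1].

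## 4 The two error probabilities

### 4.1 Attainable pairs of gains

Under a minimax or Neyman–Pearson criterion, the best rule for known $\theta$ compares $f_1/f_2$ with a cut-off point depending on $\theta$. We represent this point by $w_2/w_1$.

Call a pair of continuous functions $(\gamma_1,\gamma_2)$ *attainable* over $\phi$ if one sequence of rules satisfies

$$n^2\{P_i(\phi)-P_i(\tilde\phi)\}\ge\gamma_i-e_n\qquad(i=1,2),$$

with $e_n$ as in (2.4). The rule $\phi$ is *second-order admissible for $(P_1,P_2)$* if no nonnegative pair other than $(0,0)$ is attainable.

If $\phi$ has a prescribed value of $P_1$ up to $o(n^{-2})$, the Neyman–Pearson problem concerns the pairs $(0,\gamma)$. If $c_1P_1(\phi)=c_2P_2(\phi)+o(n^{-2})$, a gain $\gamma$ in $\max(c_1P_1,c_2P_2)$ is the pair $(\gamma/c_1,\gamma/c_2)$.

Define $V_h^\circ$, $A^\circ$ and $\mathcal E_h^\circ$ as in section 3, with $k^\circ,v^\circ$ in place of $k,v$. The identities (3.1) and (3.2) hold for them as well.

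**Lemma 5.** *Let $\phi$ be the smooth rule* (2.1). *Let $a\in\mathcal P$ satisfy $\bar a=0$, and let $\gamma_1$ be smooth. There is a smooth function $b(\theta)$ such that the rule $\tilde\phi$ defined by $h_n+a+b/n$ satisfies, locally uniformly,*

$$n^2\{P_1(\phi)-P_1(\tilde\phi)\}\to\gamma_1,\qquad n^2w_2\{P_2(\phi)-P_2(\tilde\phi)\}\to V_h^\circ-V_{h+a}^\circ-w_1\gamma_1 .$$

**Proof.** Apply Lemma 11 with $F=g_1$. The function $\int g_1(x;\theta)a(x;t)\,d\sigma_t$ is smooth and vanishes at $t=\theta$. By (B.2), $n$ times its expectation at $t=\hat\theta$ has a smooth limit. Therefore

$$n^2w_1\{P_1(\phi)-P_1(\tilde\phi)\}\to c+b|\nu|,$$

where $c$ is smooth and does not depend on $b$. Take $b=(w_1\gamma_1-c)/|\nu|$.

The difference $V_h-V_h^\circ$ depends on $h$ only through $\bar h$. The second limit now follows from Lemma 1. □

**Theorem 6.** *Assume* (C1)–(C3). *A continuous pair $(\gamma_1,\gamma_2)$ is attainable over a smooth rule with correction $h$ if and only if*

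$$\int(w_1\gamma_1+w_2\gamma_2)u^2d\theta\le\mathcal E_h^\circ(u)=\frac12\int\|k^\circ u-2(v^\circ)'\nabla u\|^2d\theta \tag{4.1}$$

*for all $u\in C_c^\infty(\Theta)$.*

**Proof.** Suppose that the pair is attainable. For fixed $\lambda$ and large $n$, the weights in $R_\lambda$ are positive on the support of $u$. By Lemma 2 and (3.4), the left side of (4.1) is at most

$$\frac12\int\|(k-\lambda)u-2v'\nabla u\|^2d\theta=\mathcal E_h^\circ(u)+\frac12\int(\bar ku-2\bar v'\nabla u-\lambda u)^2|\nu|\,d\theta .$$

The function $\bar ku-2\bar v'\nabla u$ vanishes almost everywhere on $\{u=0\}$. The functions $\lambda u$ are dense in $L^2(\{u\ne0\})$. So the last integral can be made arbitrarily small.

Conversely, apply Lemma 3 to $A^\circ$ and $V=V_h^\circ-w_1\gamma_1-w_2\gamma_2$, and put $\pi=z^2$. Apply Lemma 5 with $a=h_\pi^\circ-h^\circ$ and a smooth approximation to $\gamma_1$. The limiting gains then fall short of $(\gamma_1,\gamma_2)$ by arbitrarily little in $L^1(K)$. The diagonal argument of Theorem 4 completes the proof. □

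**Remark 4.** Call $\phi$ uniformly best if every attainable pair $(0,\gamma)$ has $\gamma\le0$. This holds if and only if $v^\circ$ and $k^\circ$ vanish on every $B_\theta$. Sufficiency follows from (4.1). If $A^\circ(\theta_*)\ne0$, Lemma 5 with $\gamma_1=0$ and $a=-(\theta-\theta_*)'v^\circ$ gives $w_2\gamma=\operatorname{tr}A^\circ>0$ at $\theta_*$. If $A^\circ\equiv0$, the choice $a=-k^\circ$ gives $w_2\gamma=\frac12\|k^\circ\|^2$. Thus $A^\circ$ is the obstruction behind the derivative term noted in [18, Remark 3].

### 4.2 The likelihood ratio rule in exponential families

Let $p\ge2$ and

$$f_i(x;\theta)=\exp\{\theta_0't(x)+\theta_i'x-\psi(\theta_0,\theta_i)\}f_0(x), \tag{4.2}$$

where the common parameter $\theta_0$ may be absent. We assume (C1), that the natural parameter space $\mathcal N$ is open, and that $(t(x),x)$ lies in any given hyperplane with probability zero. We take

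$$\Theta=\{(\theta_0,\theta_1,\theta_2):(\theta_0,\theta_i)\in\mathcal N\ (i=1,2),\ \theta_1\ne\theta_2\}.$$

Condition (C2) holds because $\nabla_x\ell=\theta_1-\theta_2$. Condition (C3) holds because the maximum likelihood estimator is a smooth function of sample means.

We use a standard fact [2], [15, Theorem 26.5]. If a closed convex function has an open domain, on which it is smooth with positive definite Hessian, then its gradient is a diffeomorphism onto the interior of the domain of its conjugate. For $\psi$ this interior is the mean space $\mathcal M$, the interior of the convex support.

Let $\eta_i=E_i(t(x),x)$ and let $\psi^*$ be the conjugate of $\psi$. Put

$$\eta=\rho_1\eta_1+\rho_2\eta_2,\qquad \mathcal D=\rho_1\psi^*(\eta_1)+\rho_2\psi^*(\eta_2)-\psi^*(\eta),\qquad \Xi(\theta)=(\eta,\mathcal D).$$

Thus $\mathcal D$ is the weighted Kullback–Leibler divergence of the two populations from the pooled one. We call the level sets of $\Xi$ *fibres*.

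**Lemma 7.** *The map $\Xi:\Theta\to\mathcal M\times(0,\infty)$ is a proper submersion, and its fibres are diffeomorphic to the sphere $S^{p-1}$. The vectors $v^\circ(x;\theta)$, $x\in B_\theta$, span the tangent space of the fibre at $\theta$.*

**Proof.** Allow $\theta_1=\theta_2$ for the moment. Put $\Psi=\sum_i\rho_i\psi(\theta_0,\theta_i)$, so that $\nabla^2\Psi=I$, and use the coordinates $\zeta=\nabla\Psi=(\zeta_0,\zeta_1,\zeta_2)$. Then

$$\eta=(\zeta_0,\zeta_1+\zeta_2),\qquad \Psi^*(\zeta)=\sum_i\rho_i\psi^*(\eta_i).$$

A slice on which $\eta$ is constant is convex and has directions $(0,e,-e)$, $e\in\mathbb R^p$. On it $\mathcal D$ is strictly convex, with directional derivative $(\theta_1-\theta_2)'e$. Its minimum is zero, at $\theta_1=\theta_2$. Hence $\Xi$ is a submersion on $\Theta$.

At a boundary point $\eta_*$ of $\mathcal M$ there is a vector $c$ with $X=c'\{(t(x),x)-\eta_*\}<0$ almost surely. For a fixed $\vartheta\in\mathcal N$,

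$$\psi^*(\eta_*)\ge\vartheta'\eta_*-\psi(\vartheta)-\log E_\vartheta e^{yX}\to\infty\qquad(y\to\infty).$$

The function $\xi\mapsto\psi^*(\xi)-\vartheta'\xi$ is lower semicontinuous, and it tends to infinity with $|\xi|$ because $\mathcal N$ is open. Its sublevel sets are therefore compact subsets of $\mathcal M$. If $\eta$ stays in a compact set and $\mathcal D$ is bounded, both $\eta_i$ stay in such a sublevel set. So $\Xi$ is proper, and each fibre is the smooth boundary of a compact convex body in a slice.

Finally, $\nabla\ell=(0,x,-x)$ up to a function of $\theta$. In the coordinates $\zeta$ the vector $v^\circ$ is therefore $(0,x^\circ,-x^\circ)$. As $x$ ranges over $B_\theta$, $x^\circ$ ranges over the orthogonal complement of $\theta_1-\theta_2$. □

Let $L_i$ be the maximum of the likelihood when $x$ is added to the $i$th sample, attained at $\hat\theta^{(i)}$. By a *likelihood ratio rule* we mean a rule which assigns $x$ to $\Pi_1$ when

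$$\log\frac{w_1(\hat\theta^{(1)})L_1}{w_2(\hat\theta^{(2)})L_2}+\frac1n\beta_n(\hat\theta)>0. \tag{4.3}$$

Here the $\beta_n$ are smooth and converge locally uniformly with all derivatives. They allow for adjustments of the cut-off point such as those in [18, §4.1]. For $w_2=1$, (4.3) is the likelihood ratio test of the hypothesis that $x$ comes from $\Pi_1$, with the leading term of its critical value estimated under that hypothesis.

Let $\Psi_n$ be $\Psi$ with $N_i/n$ in place of $\rho_i$. Then $\hat\theta^{(i)}$ solves $\nabla\Psi_n(\theta)-\nabla\Psi_n(\hat\theta)=s_i(x;\theta)/n$. Hence

$$\hat\theta^{(i)}=\hat\theta+\frac1nI^{-1}s_i+\cdots,\qquad \log L_i=\text{(common term)}+\log f_i+\frac1{2n}s_i'I^{-1}s_i+\cdots .$$

Carry these Taylor expansions to order $n^{-2}$, using $\Psi_n$, on the set $\Lambda(x)\le n^\kappa$ with $\kappa$ small. The left side of (4.3) becomes $\ell+h_n/n+o(n^{-5/2})$. Here $(h_n)$ is bounded in $\mathcal P$, and its limit differs from $h_L$ by a function of $\theta$. By Lemma 11 the remainder changes $P_1,P_2$ by $o(n^{-2})$. We may thus treat (4.3) as a smooth rule with $h^\circ=h_L^\circ$.

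The *Jeffreys mean* of a function over a fibre is its conditional mean given $\Xi$ under the measure $|I|^{1/2}d\theta$. Equalities between corrections are understood on the sets $B_\theta$.

**Theorem 8.** *In the model* (4.2), *let $\phi$ be a smooth rule with correction $h$.*

(i) *Every attainable pair is attainable with $e_n\to0$ locally uniformly.*

(ii) *The rule $\phi$ is second-order admissible for $(P_1,P_2)$ if and only if $h^\circ=h_\pi^\circ$ for some smooth $\pi>0$. Otherwise a smooth rule of that form attains a nonzero nonnegative pair over $\phi$.*

(iii) *Every likelihood ratio rule is second-order admissible for $(P_1,P_2)$. If $(\gamma_1,\gamma_2)$ is attainable over it, then $w_1\gamma_1+w_2\gamma_2$ has nonpositive Jeffreys mean over every fibre. The rule $\phi$ has this last property if and only if $h^\circ=h_L^\circ$.*

**Proof.** For smooth $V$ consider the operator $-2\operatorname{div}(A^\circ\nabla\,\cdot\,)+V$. By Lemma 7 it acts separately on each fibre. There it is elliptic, and symmetric for the conditional measure of $d\theta$. The fibres are compact and connected, so the lowest eigenvalue $\lambda_0$ is simple and has a positive normalized eigenfunction $z$. A proper submersion is locally a product, so the implicit function theorem shows that $\lambda_0$ and $z$ are smooth on $\Theta$.

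Let $F$ be smooth with compact support, and put $u=F(\Xi)z$ and $\pi=z^2$. Then $u\in C_c^\infty(\Theta)$, and

$$\int\{2(\nabla u)'A^\circ\nabla u+Vu^2\}d\theta=\int\lambda_0u^2d\theta,\qquad V_{h_\pi}^\circ=V-\lambda_0 . \tag{4.4}$$

In particular $\lambda_0\ge0$ whenever the quadratic form is nonnegative.

(i) For a smooth attainable pair take $V=V_h^\circ-w_1\gamma_1-w_2\gamma_2$. Theorem 6 gives $\lambda_0\ge0$. Lemma 5 with $a=h_\pi^\circ-h^\circ$ yields the gains $(\gamma_1,\gamma_2+\lambda_0/w_2)$, locally uniformly. For a continuous pair, approximate from below by smooth pairs and take a diagonal sequence.

(ii) Suppose that $h^\circ=h_\pi^\circ$, and take $u=F(\Xi)\sqrt\pi$. By Lemma 7, $(v^\circ)'\nabla\{F(\Xi)\}=0$ on $B_\theta$, so $\mathcal E_h^\circ(u)=0$. By Theorem 6 every attainable pair satisfies

$$\int(w_1\gamma_1+w_2\gamma_2)F(\Xi)^2\pi\,d\theta\le0 \tag{4.5}$$

for all $F$. This proves admissibility.

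For a general $h$ take $V=V_h^\circ$. The form is then $\mathcal E_h^\circ\ge0$, so $\lambda_0\ge0$. If $\lambda_0\equiv0$, then (4.4) and (4.1) give $k^\circ z=2(v^\circ)'\nabla z$, that is, $h^\circ=h_\pi^\circ$. If not, Lemma 5 with $a=h_\pi^\circ-h^\circ$ attains the pair $\gamma_i=\lambda_0/(2w_i)$.

(iii) In the model (4.2), $\nabla^2\ell$ does not depend on $x$, and $J_{abc}=-\partial_aI_{bc}$. Hence $m=-I^{-1}\nabla\log|I|^{1/2}$, and

$$h_\pi=h_L+\tfrac12\operatorname{tr}(I^{-1}\nabla^2\ell)\qquad(\pi=|I|^{1/2}). \tag{4.6}$$

So $h_L^\circ=h_\pi^\circ$ for the Jeffreys prior. The first two assertions follow from (ii), (4.5) and continuity, and they hold for every smooth rule with $h^\circ=h_L^\circ$.

For any $h$, Lemma 5 attains the pair with $\gamma_1=0$ and $w_2\gamma_2=V_h^\circ-V_{h_L}^\circ$. For $u=F(\Xi)|I|^{1/4}$,

$$\int w_2\gamma_2u^2d\theta=\mathcal E_h^\circ(u)-\mathcal E_{h_L}^\circ(u)=\frac12\int\|h^\circ-h_L^\circ\|^2u^2d\theta .$$

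This is positive for some $F$ unless $h^\circ=h_L^\circ$. □

Part (ii) places no growth condition on $\pi$, however large the dimension. In this sense there is no Stein effect for the pair of errors. This differs from estimation and density prediction, where the behaviour of the prior near the boundary of $\Theta$ or at infinity matters [1, 8]. The reason is that the prior can be truncated along $\Xi$ at no cost. Part (iii) is an analogue, for classification and at order $n^{-2}$, of Wald's property of best average power [19].

## 5 Normal populations

Let $\Pi_i:N_p(\mu_i,\Sigma)$ with $\delta=\mu_1-\mu_2\ne0$. Put

$$\Delta^2=\delta'\Sigma^{-1}\delta,\qquad r_i=1/\rho_i,\qquad q_i=(x-\mu_i)'\Sigma^{-1}(x-\mu_i),$$

and let $D^2=(\bar x_1-\bar x_2)'S^{-1}(\bar x_1-\bar x_2)$. The model has the form (4.2), with $t(x)$ the distinct entries of $xx'$, and (C1)–(C3) hold for every $p\ge1$. Here $\mathcal D=\frac12\log(1+\rho_1\rho_2\Delta^2)$, so $\Delta$ is constant on the fibres.

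In the coordinates $(\mu_1,\mu_2,\Sigma)$ the vector $I^{-1}s_i$ has the components

$$d\mu_i=r_i(x-\mu_i),\qquad d\mu_{3-i}=0,\qquad d\Sigma=(x-\mu_i)(x-\mu_i)'-\Sigma, \tag{5.1}$$

and

$$s_i'I^{-1}s_i=r_iq_i+\tfrac12(q_i^2-2q_i+p). \tag{5.2}$$

### 5.1 The constrained criteria

The rule of [18, Theorem 4] has a smooth limiting cut-off point $\beta_0(\Delta^2)$. With $w_1=e^{\beta_0}$ and $w_2=1$ it is a smooth rule. On $B_\theta$ its correction is, up to a function of $\theta$,

$$-\tfrac12\alpha_1(q_1+q_2),\qquad \alpha_1=\tfrac12(r_2-r_1)-\beta_0 . \tag{5.3}$$

**Corollary 9.** *For $p\ge2$ this rule is second-order admissible for $(P_1,P_2)$ among all rules. Every pair attainable over it which depends on $\theta$ only through $\Delta$ satisfies $w_1\gamma_1+\gamma_2\le0$ everywhere.*

**Proof.** On $B_\theta$ we have $q_1-q_2=2\beta_0$, and $\delta'\Sigma^{-1}x$ is constant. By (5.1), $s_i'I^{-1}\nabla\Delta$ is constant there. By (5.2), $h_L$ equals (5.3) up to a function of $\theta$. Apply Theorem 8. □

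This calculation also explains why the same coefficient $\alpha_1$ appears for every criterion in [18]: it is the coefficient of the likelihood ratio rule.

### 5.2 A rule superior to both classical rules

Let $w_1=w_2=1$, and let $\phi_W,\phi_Z$ be the W–rule and the Z–rule. Let $\phi_\dagger$ assign $x$ to $\Pi_1$ when

$$Z<\Big(\frac1{N_2}-\frac1{N_1}\Big)\Big(\frac{D^2}4+\frac8{4+D^2}\Big). \tag{5.4}$$

Put $a=(r_2-r_1)/2$ and $s=\Delta^2/4$. In this case $|\nu|=(2\pi)^{-1/2}e^{-s/2}/\Delta$.

**Theorem 10.** *Let $p\ge1$ and $\rho_1\ne\rho_2$. Uniformly for $\Delta$ in compact subsets of $(0,\infty)$,*

$$\begin{aligned}
n^2\{R(\phi_W)-R(\phi_\dagger)\}&\to a^2|\nu|\Big\{\frac{(p-1)^2}2+\frac{6s}{(1+s)^2}\Big\},\\
n^2\{R(\phi_Z)-R(\phi_\dagger)\}&\to a^2|\nu|\,\frac{s(s^3-3s+10)}{2(1+s)^2}.
\end{aligned}$$

*Both limits are positive for every $\Delta>0$.*

**Proof.** On $B_\theta$ write $q=q_1=q_2$. Under $\nu_\theta/|\nu|$, $q$ is distributed as $s+\chi^2_{p-1}$. The corrections of the three rules on $B_\theta$ are

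$$h_W=0,\qquad h_Z=-aq,\qquad h_\dagger=h_Z+a\Big(s+\frac2{1+s}\Big).$$

We first identify a prior for the Z–rule. By (5.2), $h_L=h_Z$. In natural coordinates,

$$\tfrac12\operatorname{tr}(I^{-1}\nabla^2\ell)=\tfrac12\{E_2(s_2'I^{-1}s_2)-E_1(s_1'I^{-1}s_1)\}=ap .$$

By (5.1), $v'\nabla\log\Delta=a$ on $B_\theta$. It follows from (4.6) that $h_Z=h_\pi$ for $\pi=\Delta^{-p}|I|^{1/2}$. Hence, for $h=h_Z+ab$ with $b\in\mathcal P$,

$$V_h-V_{h_Z}=\tfrac12a^2\|b\|^2+a\pi^{-1}\operatorname{div}(\pi\langle b,v\rangle).$$

The last term is a divergence with respect to the measure $\pi\,d\theta$, so it may be computed in the coordinates $(\mu_1,\mu_2,\Sigma)$.

Let $b$ be a function of $q$ and $s$. Both $b$ and $\nu_\theta$ are symmetric about $(\mu_1+\mu_2)/2$, and $v$ is affine in $x$. Hence $\langle b,v\rangle=|\nu|\bar b\,\bar v$, where by (5.1)

$$\bar v=(-r_1\delta/2,\,-r_2\delta/2,\,0).$$

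This vector field has divergence $ap$. It leaves unchanged the Jeffreys density, which depends only on $\Sigma$. It moves $\log\Delta$ at the rate $a$. Its divergence with respect to $\pi\,d\theta$ is therefore zero. Since $\Delta\,d\log|\nu|/d\Delta=-(1+s)$, we obtain

$$V_h-V_{h_Z}=a^2|\nu|\Big\{\tfrac12\overline{b^2}+2s\frac{d\bar b}{ds}-(1+s)\bar b\Big\}. \tag{5.5}$$

For the W–rule $b=q$, and the expression in braces is

$$\tfrac12(p-1)^2+s-\tfrac12s^2 .$$

For $\phi_\dagger$ we have $b=s+2/(1+s)$, and it is

$$s-\tfrac12s^2-\frac{6s}{(1+s)^2}.$$

The limits follow from Lemma 1. They are uniform as stated, because the three risks depend on $\theta$ only through $\Delta$. Finally, $s^3-3s+10\ge8$ for $s\ge0$. □

## A Integrals near the boundary

Put $Y=\nabla_x\ell/(\ell^2+|\nabla_x\ell|^2)$. Its components belong to $\mathcal P$ by (C2).

**Lemma 11.** *Let $F$ and $h$ range over bounded subsets of $\mathcal S$ and $\mathcal P$. Evaluate $F$ at $\theta$ and $\ell,h,Y$ at $t$, where $\theta,t$ range over a compact set. Then, uniformly as $\varepsilon\downarrow0$,*

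$$\int F\,[1\{\ell+\varepsilon h>0\}-1\{\ell>0\}]\,dx=\varepsilon\int Fh\,d\sigma_t-\frac{\varepsilon^2}2\int\operatorname{div}_x(Fh^2Y)\,d\sigma_t+O(\varepsilon^3). \tag{A.1}$$

*The integrals on the right are smooth in $(\theta,t)$, and each of their derivatives is uniformly bounded. They converge with their derivatives when $h$ converges pointwise within a bounded set.*

**Proof.** Let $F$ first have compact support in $x$, and let $\ell$ depend on a real parameter $y$. The divergence theorem and the formula for a moving domain give

$$\int F\,d\sigma=-\int_{\ell>0}\operatorname{div}_x(FY)\,dx,\qquad \partial_y\int_{\ell>0}F\,dx=\int_{\ell>0}\partial_yF\,dx+\int F\,\partial_y\ell\,d\sigma . \tag{A.2}$$

By iteration, every parameter derivative of such an integral is the integral over $\{\ell>0\}$ of a function in a bounded subset of $\mathcal S$. Smooth truncation extends this to all $F\in\mathcal S$. This proves the assertions on smoothness and boundedness. Convergence follows from dominated convergence and the Arzelà–Ascoli theorem.

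To prove (A.1), multiply $F$ by $\chi(\varepsilon^\kappa\Lambda)$, where $\chi$ is a smooth cutoff equal to one near zero and $\kappa>0$ is small. This changes each term by $O(\varepsilon^M)$ for every $M$. On the remaining support, $\ell+yh$ satisfies the bounds in (C2) uniformly for $0\le y\le\varepsilon$. By (A.2), $\int F\,1\{\ell+yh>0\}dx$ has a bounded third derivative in $y$. Its first two derivatives at zero are $\int Fh\,d\sigma_t$ and $-\int\operatorname{div}_x(Fh^2Y)\,d\sigma_t$. Taylor's formula gives (A.1). □

Write $G=\ell\tilde g$, where $\tilde g=\int_0^1g_1^yg_2^{1-y}dy\in\mathcal S$. Then $\tilde g=g_1$ on $B_\theta$. The ratio $g_i/\tilde g$ is a smooth function of $\ell$ with bounded derivatives, so it belongs to $\mathcal P$. At $t=\theta$,

$$\int Gh\,d\sigma_\theta=0,\qquad\int\operatorname{div}_x(Gh^2Y)\,d\sigma_\theta=\|h\|^2. \tag{A.3}$$

Lemma 11 now gives, for $a,b$ in a bounded subset of $\mathcal P$,

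$$\int\tilde g\,1\{|\ell|\le\varepsilon\}\,dx=O(\varepsilon), \tag{A.4}$$

$$\int\tilde g\,(\ell+\varepsilon a)\,[1\{\ell+\varepsilon a>0\}-1\{\ell+\varepsilon b>0\}]\,dx=\frac{\varepsilon^2}2\|a-b\|^2+O(\varepsilon^3). \tag{A.5}$$

## B The Bayes risk

Let $l_n$ be the log-likelihood of the training samples divided by $n$. Fix a compact set $K\subset\Theta$ and a small $\kappa>0$. By (C1), the derivatives of $\log f_i$ and their local suprema in $\theta$ have moments of all orders. Use Rosenthal's and Markov's inequalities, (C3), and Taylor expansion of the likelihood equation. With probability $1-O(n^{-\infty})$, uniformly for $\theta\in K$, we get

$$|\hat\theta-\theta|\le n^{-1/2+\kappa}, \tag{B.1}$$

and the samples lie in a set $\mathcal G_n$ defined by the following conditions:

- $\nabla l_n(\hat\theta)=0$;
- $\hat I=-\nabla^2l_n(\hat\theta)$ and $\hat J=\nabla^3l_n(\hat\theta)$ are within $n^{-1/2+2\kappa}$ of $I(\hat\theta)$ and $J(\hat\theta)$;
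- the fourth derivatives of $l_n$ are bounded by a fixed constant on a neighbourhood of $K$.

On this event the usual stochastic expansion of $\hat\theta$ holds. Expectations restricted to the event satisfy, uniformly on $K$,

$$nE(\hat\theta-\theta)(\hat\theta-\theta)'\to I^{-1},\qquad nE(\hat\theta-\theta)^a\to\partial_bI^{ab}-m^a . \tag{B.2}$$

The second limit is the bias formula of Cox and Snell [4], namely $I^{ab}I^{ce}(J_{bc,e}+\frac12J_{bce})$, where

$$J_{bc,e}=\sum_i\rho_iE_i[\partial_b\partial_c\log f_i\;\partial_e\log f_i].$$

We have rewritten it by means of $\partial_eI_{bc}=-J_{bce}-J_{bc,e}$.

**Proof of Lemma 2.** Below, $C$ denotes constants in exponents. They depend on the model, $K$ and $(h_n)$, but not on $\kappa,j,\omega,\lambda$. Take $\kappa$ so small that every $C\kappa$ is less than $1/4$, and take $j_0>1/\kappa$.

Put $\pi=u^2$ and $G_n=G+\lambda g_1/n$. The integral on the left of (3.3) is

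$$\int\pi(\theta)\,E_\theta\!\int G_n(x;\theta)(\tilde\phi-\phi)\,dx\,d\theta . \tag{B.3}$$

Restrict the integration to the set on which $\Lambda(x)\le n^\kappa$, (B.1) holds, the samples lie in $\mathcal G_n$, and $|\omega(\hat\theta)|\ge n^{-\kappa}$. The first three restrictions change (B.3) by $O(n^{-\infty})$. If (B.1) holds and the last restriction fails, then $|\omega(\theta)|\le2n^{-\kappa}$ for large $n$. So the last restriction changes (B.3) by $O(n^{-2j\kappa})=o(n^{-2})$. These bounds do not depend on $\tilde\phi$.

Now condition on the samples in the restricted joint measure. On the ball (B.1) we have $\nabla\log\pi=O(n^\kappa)$ and $\nabla^2\log\pi=O(n^{2\kappa})$. The conditional density of $y=\sqrt n(\theta-\hat\theta)$ on $|y|\le n^\kappa$ is therefore proportional to

$$e^{-y'\hat Iy/2}\Big\{1+n^{-1/2}\Big(y'\nabla\log\pi(\hat\theta)+\tfrac16\hat J_{abc}y^ay^by^c\Big)+O(n^{-1+C\kappa})\Big\}.$$

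From here on, functions of the parameter are evaluated at $\hat\theta$. Up to $O(n^{-3/2+C\kappa})$, the first two conditional moments of $\theta-\hat\theta$ are $(m+I^{-1}\nabla\log\pi)/n$ and $I^{-1}/n$.

For $\Lambda(x)\le n^\kappa$, the derivatives of $g_i$ up to order three are $O(n^{C\kappa}\tilde g)$ throughout the ball. So the conditional mean of $G_n(x;\theta)$ is

$$M(x)=\tilde g\,\{\ell+H/n+O(n^{-3/2+C\kappa})\}, \tag{B.4}$$

where

$$H=\{\tfrac12\operatorname{tr}(I^{-1}\nabla^2G)+(m+I^{-1}\nabla\log\pi)'\nabla G+\lambda g_1\}/\tilde g .$$

By (2.3), $H=h_\pi+\lambda$ on the boundary.

For any $\tilde\phi$,

$$\int M(\tilde\phi-\phi)\,dx\le\int\{\max(M,0)-M\phi\}\,dx,$$

the integrals being over $\Lambda\le n^\kappa$. The last integrand is nonnegative and is Lipschitz in $M$ with constant one. With or without the remainder in (B.4), it vanishes unless $|\ell|\le n^{-1+C\kappa}$. By (A.4), deleting that remainder changes the integral by $O(n^{-5/2+C\kappa})$.

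Extend the resulting integral to all $x$, which can only increase it. Apply (A.5) with $\varepsilon=n^{\kappa-1}$, $a=n^{-\kappa}H$ and $b=n^{-\kappa}h_n$, treating $n^{-\kappa}\nabla\log\pi(\hat\theta)$ as a bounded constant vector. This gives the upper bound

$$\frac1{2n^2}\|h_\pi+\lambda-h_n\|^2(\hat\theta)+o(n^{-2}),$$

uniformly over the retained samples.

On the retained set $|\omega(\hat\theta)|\ge|\omega(\theta)|/2$ for large $n$. The squared norm is thus $O(\omega(\theta)^{-2})$, which is integrable with respect to $\pi\,d\theta$. By dominated convergence, the upper limit of $n^2$ times (B.3) is at most

$$\frac12\int\|h_\pi+\lambda-h\|^2\pi\,d\theta=\frac12\int\|(k-\lambda)u-2v'\nabla u\|^2d\theta .\qquad\square$$
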